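# Generic Sigmoid Folding Architectures: Tree Codes Are Dense in an Open Set, and Recognized Languages with a Neutral Element Are Regular

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network can store all sequences apart from each other in a Cantor-like set, and it does so on an open set of weights. We prove that trees behave differently. We consider folding architectures (recursive neural networks) with first-order connections, the classical sigmoid and any number of layers, none narrower than the representation layer. The alphabet is finite and has a symbol of rank at least two. For almost all weights, contractive or not, the codes of trees are dense in a non-empty open subset of the state space.

This limits the computational power in the way that noise does. Consider the tree languages that have a given neutral element, that is, a side branch which can be inserted anywhere without affecting membership. For almost all weights there is one finite tree automaton which, under varying final states, accepts exactly those among them that the network recognizes under varying readouts. We assume no noise, no margin and no bound on the precision. A readout may be any set with nowhere dense boundary. The analogous statement for sequences is false.

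For almost all weights we also show that every language recognized with a margin is finite-state on typical trees in a precise sense, that no readout recognizes the instances of a non-linear pattern, and that the codes have no continuous decoder. The proofs rest on a new interior theorem for compact sets that are closed under non-degenerate smooth operations.

**Keywords** Recursive Neural Networks, Tree Automata, Computational Power, Generic Weights, Fractal Codes, Pattern Languages.

## 1 Introduction

### 1.1 Motivation

The *folding architecture* (FA) of Goller and Küchler [10] computes a real vector for a tree, proceeding from the leaves to the root. Küchler [15] showed that simple instances simulate every *deterministic bottom-up tree automaton* (DTA), and he asked for the full power of the sigmoid model. He conjectured that it exceeds that of DTA and that automata theory is inadequate to describe it. He left open its relation to the non-linear pattern languages used in his experiments. He also observed that an FA is a dynamical system with a *branching past*, and asked which concepts from ordinary dynamical systems carry over.

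For sequences, the central concept is the fractal code. Contracting maps place the possible pasts in a Cantor-like set, whose gaps allow information of any age to be read off. This is the basis of the classical constructions that exceed finite automata [21, 17], and the same picture is commonly used for tree codes [19].

We show that a branching past closes gaps. At distance $j$ from the root, a sequence has one position, while a tree may have $2^j$. In a non-degenerate network the influences of these positions spread over only $O(j)$ orders of magnitude. Hence many of them are nearly equal, and they add up along almost straight lines. Repeating this effect at all scales fills a ball. Once the side branches of a tree can produce a ball of inputs, they act on the rest of the computation like analog noise, although the alphabet is finite and the arithmetic is exact.

### 1.2 Preview

Sections 2 and 3 fix the terminology. All networks have first-order connections and the classical sigmoid, and no layer is narrower than the representation layer. The alphabet has a symbol of rank at least two.

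Section 4 proves the geometric theorem on which the paper is built. An infinite compact subset of $\mathbb R^m$ has interior points if it is closed under enough non-degenerate $C^1$ operations (Theorem 1). No contraction, self-similarity or thickness is assumed.

Section 5 defines a set of *generic* weights, of full measure, and verifies the required non-degeneracy at every point of the state space. Sections 6 and 7 draw the consequences. For generic weights the main results are:

▷ The codes of any non-empty set of trees closed under a binary symbol are dense in some ball (Theorem 3).

▷ The recognized languages with a given neutral element are exactly the languages of one DTA, under all choices of final states (Theorem 4). Hence a language with a neutral element is recognized on a set of weights of positive measure, in some architecture, if and only if it is regular.

▷ If a language is recognized with a margin, then finitely many of its Nerode classes contain a fraction $1-\varepsilon$ of the trees of every size (Theorem 5). No neutral element is needed here.

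▷ The codes have no continuous decoder. After removing another null set of weights, no readout recognizes the instances of a non-linear pattern, or Küchler's benchmark $OL[f(X,X)]$ (Section 7).

These are statements about almost all weights. They do not limit what specially chosen weights can do.

## 2 Preliminaries

Let $\Sigma$ be a finite ranked alphabet with at least one constant and with maximum rank $k\ge2$. Let $\mathcal T(\Sigma)$ be the set of trees over $\Sigma$. Constants have height $0$, and $s\sqsubset t$ means that $s$ is a proper subterm of $t$.

A *context* $C$ is a tree with one hole, and its *depth* is the depth of the hole. The *Nerode congruence* of a language $L$ is given by
$$s\equiv_L t\iff \text{for all contexts } C:\ \big(C[s]\in L\Leftrightarrow C[t]\in L\big).$$
The language $L$ is regular, i.e. accepted by a DTA, if and only if there are finitely many classes. The classes then serve as the states [9].

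**Definition 1 (Product, Neutral Element)** A *product* is an operation $s*t=f(s,t,s_3,\dots,s_d)$, where $f$ is a symbol of rank $d\ge2$ and $s_3,\dots,s_d$ are fixed trees. A tree $e$ is *neutral* for $L$ and $*$ if $t*e\equiv_L t$ for all trees $t$.

For example, $0$ is neutral for $+$ in every language of expressions that is defined by their values. If a language ignores the second argument of $f$, then every tree is neutral. Any language can be given a neutral element by adding such a symbol, and this does not affect whether it is regular.

We use Euclidean norms, and $B(c,s)$ is the closed ball with centre $c$ and radius $s$. We need the following form of the inverse function theorem. If $\|M^{-1}\|\le\lambda$ and $\|D\varphi-M\|\le 1/(2\lambda)$ on $B(c,s)$, then
$$\varphi(B(c,s))\supseteq B\big(\varphi(c),\,s/(2\lambda)\big).\tag{1}$$
Indeed, for $y$ in the right-hand side, $x\mapsto x+M^{-1}(y-\varphi(x))$ is a contraction of $B(c,s)$.

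## 3 Folding Architecture

### 3.1 The Folding Part

The folding part has $r\ge1$ layers of widths $m_1,\dots,m_r$, where $m_r=m$ and all $m_l\ge m$. We fix pairwise distinct label codes $c(a)$ for $a\in\Sigma$, and a vector $nil\in\mathbb R^m$. The transfer function is $\sigma(z)=1/(1+e^{-z})$.

A symbol $a$ of rank $d$ acts by $g_a(x_1,\dots,x_d)=o_r$, where
$$z_1=\theta_1+A_0c(a)+\sum_{i=1}^{d}A_ix_i+\sum_{i=d+1}^{k}A_i\,nil,\qquad o_l=\sigma(z_l),\qquad z_l=\theta_l+W_lo_{l-1}\quad(l\ge2).$$
The coordinates of $z_l$ are *activations*, and those of $o_l$ are *outputs*. The *weight vector* $w$ lists all entries of the $A_i$, $W_l$ and $\theta_l$. The *code* of a tree is defined by
$$\Phi(a(t_1,\dots,t_d))=g_a(\Phi(t_1),\dots,\Phi(t_d))\in[0,1]^m.$$
A product induces a map $g$ with $\Phi(s*t)=g(\Phi(s),\Phi(t))$, obtained by fixing the other arguments of $g_f$.

**Definition 2 (Path)** A *path* is a composition of maps $\mathbb R^m\to\mathbb R^m$, called its *nodes*. Each node arises from some $g_a$ by fixing all but one argument to vectors in $\mathbb R^m$, the *side inputs*.

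Every context $C$ induces a path $P_C$ with $\Phi(C[t])=P_C(\Phi(t))$.

### 3.2 Readouts

**Definition 3 (Readout)** A *readout* is a set $O\subseteq\mathbb R^m$ with nowhere dense boundary. A language is *recognized with weights $w$* if it equals $\Phi^{-1}(O)$ for some readout $O$.

Readouts include all open sets and are closed under Boolean operations. In particular, they cover every transformation part in the sense of [15], of any size and with any weights, and every threshold test on a continuous function.

**Example 1 (Sequences)** Suppose, for this example only, that all symbols have rank at most one, and let $m=r=1$. Choose the numbers $A_0c(a)$ distinct and $A_1\ne0$ small. Then the intervals $g_a([0,1])$ and the codes of the constants are pairwise disjoint, and each unary $g_a$ is injective. By induction on the length, every code has positive distance from the codes of all other sequences. So on a non-empty open set of weights, *every* word language is recognized by an open readout.

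**Remarks** Since $\tanh z=2\sigma(2z)-1$, an affine change of states and weights transfers our almost-everywhere statements to $\tanh$.

## 4 Compact Sets with Smooth Operations

Let $K\subseteq\mathbb R^m$ be compact. An *operation* of $K$ is a $C^1$ map $p:(\mathbb R^m)^n\to\mathbb R^m$ with $p(K^n)\subseteq K$. Compositions of operations are operations. We write $\partial_ip$ for the Jacobian with respect to the $i$-th argument, and $p[x]$ and $\partial_ip[x]$ for the values at $(x,\dots,x)$.

**Theorem 1 (Interior)** *Let $K\subseteq\mathbb R^m$ be compact and infinite. Assume:*

**(A)** *For all $x,y\in K$ there is a binary operation $p$ such that $\partial_1p(x,y)$ and $\partial_2p(x,y)$ are invertible.*

**(B)** *For all $x\in K$ and $u\in\mathbb R^m\setminus\{0\}$ there is an $m$-ary operation $q$ such that the matrix $J$ with columns $\partial_1q[x]u,\dots,\partial_mq[x]u$ is invertible.*

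*Then $K$ has non-empty interior.*

Both conditions are open in the data $(x,y)$ and $(x,u)$. By compactness, there are finite sets $\mathcal P,\mathcal Q$ of operations and a number $\lambda\ge1$ such that:

- in (A) we can take $p\in\mathcal P$ with $\|\partial_ip(x,y)\|\le\lambda$ and $\|\partial_ip(x,y)^{-1}\|\le\lambda$;
- in (B), for $|u|=1$, we can take $q\in\mathcal Q$ with $\|\partial_iq[x]\|\le\lambda$ and $\|J^{-1}\|\le\lambda$.

We call such operations *suitable* for the data. Put $\kappa=2\lambda^2\sqrt m$.

### 4.1 Many Positions Have the Same Influence

**Lemma 1 (Alignment)** *For all $N\ge1$ and $0<\eta\le1$ there are a finite set $\mathcal F$ of operations and a number $\Lambda_0\ge1$ with the following property. For every $x\in K$ and every unit vector $u$, there are $F\in\mathcal F$, a vector $v$ with $1/\Lambda_0\le|v|\le\Lambda_0$, and $N$ argument positions $i$ of $F$ such that*
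$$|\partial_iF[x]u-v|\le\eta|v|\qquad\text{and}\qquad\|\partial_iF[x]\|\le\kappa|v|.$$

**Proof** Let $F_0=q$ be suitable for $(x,u)$. Given $F_j$, let $p$ be suitable for $(F_j[x],F_j[x])$, and put $F_{j+1}=p(F_j,F_j)$ with disjoint arguments in the two copies.

The operation $F_j$ contains $2^j$ copies of $q$. Let $M$ be the Jacobian of $F_j$ with respect to the value of one copy, taken at $(x,\dots,x)$. Then $\lambda^{-j}\le\|M\|\le\lambda^j$. Since $\|M\|\le\lambda\|MJ\|$, some column $v'=M\,\partial_iq[x]u$ of $MJ$ has $|v'|\ge\|M\|/(\lambda\sqrt m)$. Select this position in this copy. It satisfies
$$\|M\,\partial_iq[x]\|\le\lambda^2\sqrt m\,|v'|,\qquad \lambda^{-j-1}/\sqrt m\le|v'|\le\lambda^{j+1}.$$

Thus the $2^j$ selected vectors lie in $O(j)$ dyadic shells. Each shell is covered by a number of balls $B(v,\eta|v|)$ that depends only on $m$ and $\eta$. For a large $j$, independent of $x$ and $u$, one of these balls contains the vectors of $N$ selected positions. They satisfy $|v'|\le2|v|$, which gives the second inequality. For this $j$, only finitely many operations $F_j$ and centres $v$ occur. ■

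### 4.2 Chains at All Scales

A *$(\rho,\varepsilon)$-chain* is a sequence $x_0,\dots,x_\ell$ in $K$ with
$$|x_{i+1}-x_i|\le\varepsilon\ \text{ for all } i,\qquad \max_i|x_i-x_0|=|x_\ell-x_0|=\rho>0.$$

**Lemma 2 (Straightening)** *There are $\rho^*>0$ and $\Lambda\ge1$ with the following property. If a $(\rho,\varepsilon)$-chain with $\rho\le\rho^*$ exists, then there are a vector $z$ with $\rho/\Lambda\le|z|\le\Lambda\rho$ and a polygon $\gamma:[0,1]\to\mathbb R^m$ with all vertices in $K$, such that the edges have length at most $|z|\varepsilon/(4\rho)$ and*
$$|\gamma(\tau)-\gamma(0)-\tau z|\le\frac{|z|}{8m\lambda^2}\qquad(0\le\tau\le1).\tag{2}$$

**Proof** Fix $\eta$ and $N$ with $2\eta+3\kappa/N\le1/(8m\lambda^2)$, and take $\mathcal F,\Lambda_0$ from Lemma 1. Choose $\rho^*$ so that the partial Jacobians of all $F\in\mathcal F$ change by at most $\eta/\Lambda_0$ when every argument moves at most $\rho^*$ away from a point $x\in K$.

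Apply Lemma 1 to $x=x_0$ and $u=(x_\ell-x_0)/\rho$. As long as all arguments lie in $B(x,\rho)$, the selected positions satisfy
$$|\partial_iF\,u-v|\le2\eta|v|,\qquad\|\partial_iF\|\le2\kappa|v|.$$
Start with all arguments at $x$. Let the $N$ selected arguments run through the chain one after another, each during a time interval of length $1/N$. Join the successive values of $F$, which lie in $K$, to a polygon $\gamma$. Put $z=N\rho v$ and $\Lambda=N\Lambda_0$.

Each edge has length at most $2\kappa|v|\varepsilon\le|z|\varepsilon/(4\rho)$. Integration along the segment from $x_0$ to $x_\ell$ shows that a completed run changes $F$ by $\rho v$, up to an error of $2\eta\rho|v|$. During an incomplete run, $\gamma$ moves by at most $2\kappa\rho|v|$, and $\tau z$ moves by at most $\rho|v|$. So the left side of (2) is at most $(2\eta+3\kappa/N)|z|$. ■

We cannot control whether Lemma 2 moves to a larger or a smaller scale. The next proof works in either case, which is why no contraction is needed.

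**Lemma 3** *Let $0<\alpha\le1/2$. For all sufficiently small $s>0$ there is a $(\rho,\alpha s)$-chain with $s/2\le\rho\le s$.*

**Proof** Call $s$ *good* if such a chain exists. A $(\rho,\varepsilon)$-chain makes every $s\in[\varepsilon/\alpha,\rho]$ good: cut it at its first point of distance at least $s/2$ from $x_0$.

Cut the polygon of Lemma 2 at a vertex farthest from $\gamma(0)$. This gives a $(\rho',\varepsilon')$-chain with $|z|/2\le\rho'\le2|z|$ and $\varepsilon'=|z|\varepsilon/(4\rho)$. Hence
$$\frac{\varepsilon'}{\rho'}\le\frac{\varepsilon}{2\rho},\qquad\frac1{2\Lambda}\le\frac{\rho'}{\rho}\le2\Lambda.$$
Two points of $K$ at distance $\rho_0\in(0,\rho^*]$ form a $(\rho_0,\rho_0)$-chain. Starting there, repeat the construction as long as $\rho_n\le\rho^*$. We obtain $(\rho_n,\varepsilon_n)$-chains with $\varepsilon_n\le2^{-n}\rho_n$.

Fix $n_0$ with $2^{-n_0}\le\alpha/(2\Lambda)$. For $n\ge n_0$, the good interval $[\varepsilon_n/\alpha,\rho_n]$ contains $[\rho_n/(2\Lambda),\rho_n]$. Consecutive good intervals therefore meet, and their union is an interval.

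If the process runs forever for some starting pair, then $\varepsilon_n\to0$ and we are done. Otherwise it always ends with $\rho_n>\rho^*$. Then $[(2\Lambda)^{n_0}\rho_0,\rho^*]$ is good for every starting pair with $(2\Lambda)^{n_0}\rho_0\le\rho^*$. Since $K$ is infinite and compact, $\rho_0$ can be arbitrarily small. ■

### 4.3 Filling a Ball

We measure how well $K$ fills its best ball of radius $s$ by
$$\operatorname{gap}(s)=\min_{c\in\mathbb R^m}\ \max_{y\in B(c,s)}\operatorname{dist}(y,K).$$
The minimum is attained, the function is non-decreasing, and $\operatorname{gap}(s)\le s$.

**Lemma 4** *We have $\operatorname{gap}(s)=o(s)$ as $s\to0$.*

**Proof** Fix $\alpha$ and let $s$ be small. Lemmas 3 and 2 give $\gamma$ and $z$ with $s/(2\Lambda)\le|z|\le\Lambda s$ and with edges of length at most $\alpha|z|/2$. Let $q$ be suitable for $x=\gamma(0)$ and $u=z/|z|$. For $\tau\in[0,1]^m$ put
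$$G(\tau)=q(\gamma(\tau_1),\dots,\gamma(\tau_m)).$$
By (2) and the first-order expansion of $q$, which is uniform over $\mathcal Q$ and $K$,
$$\big|G(\tau)-q[x]-|z|J\tau\big|\le\Big(\frac1{8\lambda}+o(1)\Big)|z|\le\frac{|z|}{4\lambda}.$$
So $H(\tau)=J^{-1}(G(\tau)-q[x])/|z|$ satisfies $|H(\tau)-\tau|\le1/4$.

For $y\in[1/4,3/4]^m$, the map $\tau\mapsto y+\tau-H(\tau)$ sends the unit cube into itself. By Brouwer's theorem, $y$ is a value of $H$. Hence the image of $G$ contains a ball of radius $|z|/(4\lambda)$.

Replacing each $\gamma(\tau_i)$ by an adjacent vertex moves $G(\tau)$ into $K$. For small $s$ the partial Jacobians involved have norm at most $2\lambda$, so the move has length at most $m\lambda\alpha|z|$. Thus $\operatorname{gap}(s/(8\lambda\Lambda))\le m\lambda\Lambda\alpha s$ for all small $s$. Since $\alpha$ was arbitrary, the lemma follows. ■

**Proof (Theorem 1)** We use one argument of a binary operation to correct the error made in the other. We claim that for small $s$,
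$$\operatorname{gap}(s)\le2\lambda\operatorname{gap}\big(4\lambda^2\operatorname{gap}(2\lambda s)\big).\tag{3}$$
Put $s_1=2\lambda s$ and $s_2=4\lambda^2\operatorname{gap}(s_1)\le8\lambda^3s$. Let $B_i=B(c_i,s_i)$ attain $\operatorname{gap}(s_i)$. Choose $x_i\in K$ within $s_i$ of $c_i$, and let $p$ be suitable for $(x_1,x_2)$. For small $s$, the partial Jacobians of $p$ on $B_1\times B_2$ stay within $1/(2\lambda)$ of their values at $(x_1,x_2)$. In particular, $p$ is $2\lambda$-Lipschitz there in each argument.

Let $y\in B(p(c_1,c_2),s)$. By (1), $y=p(y_1,c_2)$ for some $y_1\in B_1$. Choose $a_1\in K$ within $\operatorname{gap}(s_1)$ of $y_1$. The same derivative bounds hold for small $s$ on the doubled balls, which contain all points used here. So $|y-p(a_1,c_2)|\le2\lambda\operatorname{gap}(s_1)$, and (1) gives $y=p(a_1,y_2)$ for some $y_2\in B_2$. Choose $a_2\in K$ within $\operatorname{gap}(s_2)$ of $y_2$. Then $p(a_1,a_2)\in K$ lies within $2\lambda\operatorname{gap}(s_2)$ of $y$. This proves (3).

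By Lemma 4 and monotonicity, (3) gives $\operatorname{gap}(s)\le2\lambda\operatorname{gap}(s/(4\lambda))$ for all small $s$. Iterating,
$$\operatorname{gap}(s)\le(2\lambda)^n\operatorname{gap}\big(s/(4\lambda)^n\big)\le2^{-n}s\qquad\text{for all } n.$$
So $\operatorname{gap}(s)=0$, and $K$ contains a ball of radius $s$. ■

## 5 Generic Weights

Conditions (A) and (B) concern all limit points of codes. These points may be uncountably many and they move with the weights, so we cannot discard one null set per point. We use a transcendence argument that treats all points at once.

### 5.1 Exponential Independence

The *exponential algebraic closure* $\operatorname{ecl}(Y)$ of $Y\subseteq\mathbb R$ consists of the coordinates of the non-singular real solutions of square systems of exponential polynomial equations over $Y$ [14, Definition 3.2]. It is a field closed under $\exp$, and it is countable if $Y$ is. We write $\operatorname{td}$ for transcendence degree and $\operatorname{ldim}$ for linear dimension over $\mathbb Q$. Kirby derived the following from a theorem of Ax [1].

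**Theorem 2 (Kirby [14, Theorems 1.1 and 1.2])** *The operator $\operatorname{ecl}$ is a pregeometry. Let $\dim$ be its dimension function. If $\mathbb E=\operatorname{ecl}(\mathbb E)$ and $X$ is finite, then*
$$\delta(X):=\operatorname{td}(X,e^X/\mathbb E)-\operatorname{ldim}(X/\mathbb E)\ \ge\ \dim(X/\mathbb E).$$

From now on, $\mathbb E$ is the closure of the coordinates of $nil$ and of the label codes.

**Definition 4 (Generic)** The weight vector $w$ is *generic* if no weight lies in the closure of $\mathbb E$ and the other weights.

Almost all $w$ are generic. Indeed, there are countably many systems that could witness a dependence. By the implicit function theorem, each confines $w$ to countably many analytic hypersurfaces.

For the rest of this section $w$ is generic. The weights are then algebraically independent over $\mathbb E$. In particular, the rows of each weight matrix are linearly independent over $\mathbb Q$, and all its square minors are non-zero.

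For a finite set $X$ put $F_X=\mathbb E(X,e^X)$ and $V_X=\mathbb E+\operatorname{span}_{\mathbb Q}X$. Call $X$ *strong* if no finite superset has smaller $\delta$. Since $\delta$ takes non-negative integer values, every finite set lies in a strong one. The set of weights is itself strong, because $\delta(w)$ is at most the number of weights, which equals $\dim(w/\mathbb E)$.

**Lemma 5** *Let $X$ be strong and let $Z$ be a finite family in $F_X$. Then $X\cup Z$ is strong. If $Z$ is linearly independent over $\mathbb Q$ modulo $V_X$, then $e^Z$ is algebraically independent over $F_X$, and so is $\sigma(Z)$.*

**Proof** We have $\delta(X\cup Z)-\delta(X)=\operatorname{td}(e^Z/F_X)-\operatorname{ldim}(Z/V_X)$. This is at most $0$, because rational linear relations among exponents give algebraic relations among exponentials. It is at least $0$, because $X$ is strong. Both claims follow. ■

The next lemma is an algebraic form of Sussmann's independence lemma [23].

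**Lemma 6** *Let $e^{b_1},\dots,e^{b_d}$ be algebraically independent over a field $\mathbb F\subseteq\mathbb R$. Let $z_i=\beta_i+\langle n_i,b\rangle$, where $n_i\in\mathbb Z^d\setminus\{0\}$ and $e^{\beta_i}$ is algebraic over $\mathbb F$. If $z_i\ne\pm z_j$ for $i\ne j$, then $1$ and the $\sigma(z_i)$ are linearly independent over $\mathbb F$.*

**Proof** A linear relation is a rational identity in the $e^{b_j}$. It therefore persists when $b$ is replaced by $\tau v$, for any $v\in\mathbb R^d$ and $\tau\in\mathbb R$. Choose $v$ orthogonal to none of the non-zero vectors among the $n_i$ and $n_i\pm n_j$. We obtain a relation among $1$ and functions $\sigma(\alpha_i\tau+\beta_i)$, where $\alpha_i\ne0$ and $(\alpha_i,\beta_i)\ne\pm(\alpha_j,\beta_j)$.

Using $\sigma(-x)=1-\sigma(x)$, assume that all $\alpha_i>0$. Among the functions that occur in the relation, take one with largest $\alpha_i$. Its complex pole $(-\beta_i+\pi\sqrt{-1})/\alpha_i$ is shared by none of the others. So the relation is trivial. ■

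### 5.2 Paths with Independent Outputs

For a tree $t$, let $X(t)$ consist of the weights, all activations that occur in computing $\Phi(t)$, and all outputs except those of the last layer at the root.

**Lemma 7** *If $t$ is not a constant, then the coordinates of $\Phi(t)$ are algebraically independent over $\mathbb E(X(t))$.*

**Proof** Evaluate each distinct subterm of $t$ once. *Stage* $hr+l$ consists of the neurons of layer $l$ at the subterms of height $h$. Let $X_\nu$ consist of the weights, the activations of the stages $\le\nu$, and the outputs of the stages $<\nu$. Then $X_1\subseteq\mathbb E(w)$ and $X_{\nu+1}\subseteq F_{X_\nu}$, so every $X_\nu$ is strong. We first prove:

$(I_\nu)$ The outputs of stage $\nu$, together with $1$, are linearly independent over $\mathbb E(X_\nu)$.

Assume this for all stages before $\nu$. Then $1$ and all earlier outputs are linearly independent over $\mathbb E(w)$. Each activation of stage $\nu$ is an affine form in these outputs, so we may compare coefficients.

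*No two neurons of stage $\nu$ have activations $z=\pm z'$.* The thresholds in the constant terms force the sign $+$ and the same neuron index. In a layer $l\ge2$, the form involves exactly the outputs of layer $l-1$ at its own subterm, so the subterms agree. In the first layer, the coefficient matrix of $\Phi(s)$ is the sum of those $A_j$ for which the $j$-th immediate subterm is $s$. Any row of these sums determines all immediate subterms. The constant term then determines the label, and again the subterms agree.

For $\nu=1$, let $\mathbb E'$ be the closure of $\mathbb E$ and of the weights outside $\theta_1$. Each activation is a coordinate of $\theta_1$ plus an element of $\mathbb E'$. By Theorem 2 applied to $\mathbb E'$, the coordinates of $e^{\theta_1}$ are algebraically independent over $\mathbb E'(\theta_1)$. Lemma 6 gives $(I_1)$.

For $\nu>1$, put $X=X_{\nu-1}$. Each activation $z_i$ of stage $\nu$ involves an output of stage $\nu-1$ with a non-zero coefficient. By $(I_{\nu-1})$ it lies outside $\mathbb E(X)$, hence outside $V_X$. Choose a rational basis $b$ of the $z_i$ modulo $V_X$, scaled so that $z_i=\beta_i+\langle n_i,b\rangle$ with $\beta_i\in V_X$ and $n_i$ integral. Lemma 5 and Lemma 6 with $\mathbb F=F_X$ give $(I_\nu)$.

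Finally, the last stage $\nu$ consists of one layer at the root. Its activation vector contains an output vector of stage $\nu-1$, multiplied by $W_r$ or, if $r=1$, by a non-empty sum of distinct $A_j$. The rows of this matrix are linearly independent over $\mathbb Q$. By $(I_{\nu-1})$, the activations are thus linearly independent over $\mathbb Q$ modulo $V_{X_{\nu-1}}$. By Lemma 5, $\Phi(t)$ is algebraically independent over $F_{X_{\nu-1}}$, which contains $\mathbb E(X(t))$. ■

**Lemma 8 (Free Paths)** *Let $t_1\sqsubset t_2\sqsubset\cdots$ be trees, and let $Y\subseteq\mathbb R$ be finite. For all large $n$ the following holds. If $\Phi(t_n)$ is fed into a path whose side inputs have coordinates in $Y$, then the outputs of all neurons along the path are algebraically independent over $\mathbb E(w,Y)$.*

**Proof** Choose a strong set $X^*$ containing $w$ and $Y$. Adding the stages of $t_n$ one by one, Lemma 5 shows that $X=X^*\cup X(t_n)$ is strong.

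The set $X(t_{n+1})$ contains $X(t_n)$ and the coordinates of $\Phi(t_n)$. Hence the integers $\operatorname{td}(X^*/\mathbb E(X(t_n)))$ are non-increasing. Once they are constant, adjoining $\Phi(t_n)$ to the base field does not lower the transcendence degree of $X^*$. By additivity of $\operatorname{td}$, adjoining $X^*$ does not lower that of $\Phi(t_n)$. So by Lemma 7, the vector $v=\Phi(t_n)$ has coordinates in $F_X$ that are algebraically independent over $\mathbb E(X)$.

This property propagates. The next layer has activations $z=Wv+b$, where $W$ is a weight matrix and $b$ has coordinates in $\mathbb E(X)$. If a rational combination of the coordinates of $z$ lies in $V_X\subseteq\mathbb E(X)$, then the same combination of the rows of $W$ vanishes, so it is trivial. By Lemma 5, $X\cup z$ is strong and $\sigma(z)$ is algebraically independent over $F_X$. This field contains $\mathbb E(X\cup z)$ and all previous outputs. Replace $(X,v)$ by $(X\cup z,\sigma(z))$ and continue. ■

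### 5.3 The State Space Has Interior Points

At any node, the Jacobian with respect to the $i$-th argument is $MA_i$, where
$$M=D_rW_r\cdots D_2W_2D_1.$$
Here $D_l$ is the diagonal matrix of the slopes $o(1-o)$ in layer $l$. In the situation of Lemma 8, all slopes along the path are algebraically independent.

**Lemma 9** *Let $W$ be a weight matrix with $n'$ rows. Let $S$ be a subspace of its domain, of dimension $d\le n'$, defined over a field $\mathbb F$ that contains the weights. Let $D$ be diagonal, with diagonal entries algebraically independent over $\mathbb F$. Then $WDS$ has dimension $d$. If $d<n'$, it contains no coordinate axis.*

**Proof** We may assume $d\ge1$. Let $E$ be a basis matrix of $S$ over $\mathbb F$. By the Cauchy–Binet formula, the minor of $WDE$ on a set $I$ of $d$ rows is
$$\sum_{|I'|=d}\det W_{I,I'}\,\det E_{I'}\prod_{j\in I'}D_{jj}.$$
This is a non-zero polynomial in the $D_{jj}$, so every such minor is non-zero. If the $j$-th axis lay in $WDS$, the minors with $j\notin I$ would vanish. ■

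All layers have width at least $m$. Applying Lemma 9 layer by layer, we get in the situation of Lemma 8:

$(\dagger)$ At each node, $M$ is injective on every subspace of dimension at most $m$ that is defined over the field generated by $\mathbb E$, $w$, $Y$ and the outputs of the earlier nodes.

In particular, every $MA_i$ with $i\ge1$ is invertible. Since paths are analytic, this implies:

**Lemma 10 (Open Paths)** *Every path has an invertible Jacobian on a dense open subset of $\mathbb R^m$.*

**Theorem 3 (Codes Are Dense in a Ball)** *Let $w$ be generic, let $*$ be a product with induced map $g$, and let $t_1\sqsubset t_2\sqsubset\cdots$ be trees. Let $K\subseteq\mathbb R^m$ be non-empty and compact, with $g(K,K)\subseteq K$ and $g(\Phi(t_n),K)\subseteq K$ for all $n$. Then $K$ has non-empty interior.*

*In particular, if a non-empty set $U$ of trees is closed under $*$, then the closure of $\Phi(U)$ has non-empty interior.*

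**Proof** We check the hypotheses of Theorem 1. In each step, $a=\Phi(t_n)$ is chosen by Lemma 8. The set $Y$ contains the coordinates of the given data and of the fixed arguments of the product.

*$K$ is infinite.* Otherwise, let $Y$ contain all coordinates of all points of $K$. For $x\in K$, the point $g(a,x)\in K$ would have coordinates transcendental over $\mathbb E(Y)$.

*Condition (A).* The map $p(x,y)=g(g(a,x),y)$ is an operation of $K$. At the given point, its partial Jacobians are $M_2A_1M_1A_2$ and $M_2A_2$, where $M_j$ belongs to the $j$-th node. Both are invertible by $(\dagger)$.

*Condition (B).* Given $x$ and $u$, feed $a$ into the path with $2m$ nodes $y\mapsto g(y,x)$. Regard the side inputs $x$ at the $m$ odd-numbered nodes as variables. This defines an $m$-ary operation $q$ of $K$. The columns of $J$ span $S_{2m}$, where
$$S_0=0,\qquad S_{2i+1}=M_{2i+1}\big(A_1S_{2i}+\mathbb R\,A_2u\big),\qquad S_{2i+2}=M_{2i+2}A_1S_{2i+1}.$$
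We show by induction that $\dim S_{2i}=i$ for $i\le m$. By $(\dagger)$, it suffices to prove that $A_2u\notin A_1S_{2i}$ for $i<m$. For $i=0$ this holds because $A_2$ is injective.

Let $0<i<m$, and suppose that $A_2u=A_1v$ with $v\in S_{2i}$. Then $v\ne0$. Since $A_1$ is injective, the coordinates of $v$ lie in $\mathbb E(w,Y)$. Write $S_{2i}=DT$ and $T=WD'S'$. Here $D$ is the last slope matrix of node $2i$, $D'$ is the slope matrix just before it on the path, and $W$ is the weight matrix between them. (For $r=1$, the matrix $D'$ belongs to node $2i-1$ and $W=A_1$.) By Lemma 9, $T$ contains no coordinate axis.

The space $T$ is cut out by linear forms $\ell$ over a field over which the entries of $D$ are algebraically independent. From $D^{-1}v\in T$ we get $\sum_j\ell_jv_j/D_{jj}=0$, hence $\ell_jv_j=0$ for all $j$. So $T$ contains the $j$-th axis whenever $v_j\ne0$, a contradiction.

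For the last claim of the theorem, take $t_1\in U$ and $t_{n+1}=t_n*t_n$. ■

**Remarks** The statements $(I_\nu)$ also show that distinct trees have distinct codes. So a generic network loses no information, and some condition on the readout is indispensable. The limits in the next section are topological.

## 6 Correspondences between Generic FA and DTA

Throughout this section $w$ is generic.

### 6.1 Counting Nerode Classes

**Lemma 11** *The languages recognized with $w$ are closed under Boolean operations and under the quotients $C^{-1}L=\{t\mid C[t]\in L\}$. If $\xi\ne\xi'$ are Nerode classes of such a language, then $\overline{\Phi(\xi)}$ and $\overline{\Phi(\xi')}$ have disjoint interiors.*

**Proof** Readouts are closed under Boolean operations. If $O$ recognizes $L$, then $P_C^{-1}(O)$ recognizes $C^{-1}L$. Its boundary lies in the closed set $P_C^{-1}(\partial O)$, which has no interior by Lemma 10. So it is a readout.

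Consequently, some readout contains $\Phi(\xi)$ and misses $\Phi(\xi')$. The intersection of the two closures lies in its boundary. ■

**Lemma 12** *For every open ball $B$ and every $j$ there is a number $n(B,j)$ with the following property. Let $L$ be recognized with $w$, and let $\xi$ be a Nerode class of $L$ with $B\subseteq\overline{\Phi(\xi)}$. Then the trees $C[s]$, with $s\in\xi$ and $C$ of depth at most $j$, lie in at most $n(B,j)$ Nerode classes.*

**Proof** The paths with at most $j$ nodes and side inputs in $[0,1]^m$ form finitely many compact families. By Lemma 10, each of these paths has an invertible Jacobian at some point of $B$. By (1), its image of $B$ contains a ball, and the same radius works for all nearby side inputs. By compactness, one radius $\rho>0$ works for all of them.

If $\xi'$ is the class of $C[s]$, then continuity gives $P_C(B)\subseteq\overline{\Phi(\xi')}$. So each class in question has a ball of radius $\rho$ in the closure of its codes. By Lemma 11, these balls have disjoint interiors. They lie in $[0,1]^m$, which bounds their number. ■

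### 6.2 Languages with a Neutral Element

**Theorem 4 (The Automaton of a Generic Network)** *Let $w$ be generic, and fix a product $*$ and a tree $e$. There are a finite set of states and a deterministic bottom-up transition table on it such that, for every language $L$, the following are equivalent:*

1. *The tree $e$ is neutral for $L$ and $*$, and $L$ is recognized with $w$ by some readout.*
2. *This automaton accepts $L$ for some choice of final states.*

*In particular, every language that has a neutral element and is recognized with $w$ is regular.*

**Proof** Let $U$ be the smallest set that contains $e$ and is closed under $*$. By Theorem 3, $\overline{\Phi(U)}$ contains an open ball $B$.

Let $\mathcal L$ be the family of languages satisfying 1, and let $L\in\mathcal L$. Since $e*e\equiv_Le$, all trees of $U$ lie in the class of $e$. Every tree $t$ is equivalent to $t*e$, in which $e$ occurs at depth $1$. By Lemma 12, $L$ has at most $n(B,1)$ Nerode classes.

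This bound does not depend on $L$, so $\mathcal L$ is finite. Boolean operations and quotients preserve neutrality. By Lemma 11, $\mathcal L$ is therefore a finite Boolean algebra closed under quotients. If $s$ and $t$ lie in the same atom of $\mathcal L$, then so do $C[s]$ and $C[t]$ for every context $C$. Hence the atoms are the classes of a congruence, and we take them as states. The unions of atoms are exactly the members of $\mathcal L$. ■

**Corollary 1** *A tree language with a neutral element is regular if and only if, in some architecture as in Section 3, it is recognized with every weight vector from a set of positive measure. The readout may depend on the weights.*

**Proof** A set of positive measure contains a generic vector, so Theorem 4 applies. Conversely, Küchler [15, Theorem 15] simulates any DTA with two sigmoid folding layers, in a way that tolerates small perturbations of all weights. For a completely specified DTA, the first layer is at least as wide as the second. ■

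**Remarks** Both genericity and branching are needed. Example 1 shows that for sequences the conclusion fails on an open set of weights, even for languages with a neutral letter. For trees, take the weights of that example and put $A_2=\dots=A_k=0$. Then every property of the leftmost branch is recognized. One such property is that two given unary symbols occur equally often on this branch. It is not regular, and every tree is neutral for it.

### 6.3 Arbitrary Languages with a Margin

A language $L$ has a *margin* if the codes of its members have positive distance from the codes of all other trees. Such a language is recognized by an open readout.

**Theorem 5 (Typical Trees)** *Let $w$ be generic, and let $L$ have a margin.*

*(a) There is a tree $t_0$ such that, for each $j$, the trees containing $t_0$ at depth at most $j$ lie in finitely many Nerode classes.*

*(b) For each $\varepsilon>0$ there is a finite set of Nerode classes that contains at least a fraction $1-\varepsilon$ of the trees of size $n$, for every size $n$ that occurs.*

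**Proof** (a) By Theorem 3, the closure $K$ of all codes contains an open ball $B$. Because of the margin, $K$ is the disjoint union of the compact sets $\overline{\Phi(L)}$ and $\overline{\Phi(\mathcal T(\Sigma)\setminus L)}$. For every context $C$, the connected set $P_C(B)\subseteq K$ lies in one of them. So all trees with a code in $B$ are equivalent, and their codes are dense in $B$. Let $t_0$ be one of these trees and apply Lemma 12.

(b) The shape of a uniformly random tree of size $n$ is a simply generated tree, in which the weight of outdegree $d$ is the number of symbols of rank $d$. Given the shape, the labels are independent and uniform. By [12, Theorem 7.1], any fixed number of top levels converges in distribution to the top levels of Kesten's tree. This tree has an infinite spine, from which infinitely many independent critical Galton–Watson trees branch off. After labelling, each of them equals $t_0$ with the same positive probability.

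Hence, for some $j$ and all large $n$, the tree $t_0$ occurs at depth at most $j$ with probability at least $1-\varepsilon$. Take the classes given by (a), and add those of the finitely many smaller trees. ■

## 7 On Non-Linear Patterns and Decoding

A *pattern* $\pi$ is a term with variables. It is *non-linear* if some variable occurs more than once. As in [15], $IL[\pi]$ is the set of its ground instances, and $OL[\pi]$ is the set of trees that contain an instance. The non-regular language in Küchler's experiments is $OL[f(X,X)]$.

**Theorem 6** *For almost all weights, none of the following languages is recognized by any readout:*

*(a) $IL[\pi]$, for any non-linear pattern $\pi$;*

*(b) $OL[f(X,X)]$, if $f$ is binary and $\Sigma$ has at least two constants.*

**Proof** (a) Let $X$ be a repeated variable of $\pi$, and replace the other variables by a constant. Let $\psi(x)$ be the vector computed at the root when $x\in\mathbb R^m$ is put at all occurrences of $X$.

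The determinant of $D\psi(0)$ is analytic in $w$. To see that it is not identically zero, let all matrices $A_i$ ($i\ge1$) and $W_l$ have ones in their first $m$ diagonal positions and zeros elsewhere. Then $D\psi(0)$ is a sum of positive diagonal matrices. There are countably many patterns, so for almost all $w$ each of these maps $\psi$ has an invertible Jacobian on a dense set. Fix a generic $w$ with this property. Then $\psi(B)$ has interior points for every open ball $B$.

By Theorem 3, there is an open ball $B$ in which the codes are dense. Every $x\in B$ is the limit both of $\Phi(s_n)$ and of $\Phi(s_n')$, for suitable trees $s_n\ne s_n'$. Putting $s_n$ at all occurrences of $X$ gives an instance. Changing one occurrence to $s_n'$ gives a non-instance. Both sequences of codes tend to $\psi(x)$. So the boundary of a recognizing readout would contain $\psi(B)$, which is impossible.

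(b) Let $U$ be the complement of $OL[f(X,X)]$. For distinct constants $a,b$, it contains $t_1=f(a,b)$ and all $t_{n+1}=f(t_n,b)$. Let $K$ be the set of limits of $\Phi(s_n)$, where $s_n\in U$ and the sizes of the $s_n$ tend to infinity. This set is non-empty and compact.

If $s,s'\in U$ have different sizes, then $f(s,s')\in U$. Passing to subsequences, we get $g_f(K,K)\subseteq K$ and $g_f(\Phi(t_n),K)\subseteq K$. By Theorem 3, $K$ contains an open ball $B$. For $x\in B$, the point $\psi(x)=g_f(x,x)$ lies in $K$, and it is also a limit of codes of trees $f(s_n,s_n)$. Again the boundary of a recognizing readout would contain $\psi(B)$. ■

**Corollary 2 (No Continuous Decoder)** *Let $w$ be generic and let $*$ be a product. No continuous map $\Delta$ on $[0,1]^m$ satisfies $\Delta(\Phi(s*t))=\Phi(s)$ for all trees $s,t$.*

**Proof** Let $K$ be the closure of all codes. By continuity, $\Delta(g(x,y))=x$ on $K\times K$. So the sets $g(x,K)$, for $x\in K$, are pairwise disjoint. By Theorem 3 and Lemma 10, there are uncountably many of them and each has interior points. This is impossible in $\mathbb R^m$. ■

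## 8 Related Work

Simulations of tree automata by recursive networks were given by Sperduti [22], Küchler [15], and Carrasco and Forcada [5]. Theorem 4 is a converse to these results for generic weights and languages with a neutral element.

The closest known upper bounds are those of Casey [6] and of Maass and Orponen [16]. They show that recurrent networks which tolerate analog noise recognize only regular languages. The packing step in Lemma 12 follows their idea. In their setting, the ball of perturbations is an assumption about the hardware. Here it is proved to arise from discrete inputs and exact arithmetic. The use of neutral elements to isolate the regular part of a model comes from the work on the Crane Beach conjecture [3].

Fractal codes for sequences are used by Siegelmann and Sontag [21] and by Moore [17]. Tiňo and Hammer [24] analyse their dimension for contractive networks. Gallicchio and Micheli [8] describe the clustering of tree codes by their top symbols, and Paaßen et al. [19] report such clusters as fractal coding. Theorem 3 is compatible with coarse clusters. It shows that generically some clusters are solid.

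The decoding of tree codes goes back to Pollack [20]. Hammer [11] proved lower bounds on the size of sigmoid decoding networks. Corollary 2 concerns generic encoders only, but it applies to all continuous decoders.

Theorem 1 is related to results on sums of compact sets, beginning with Newhouse's gap lemma [18]. Feng and Wu [7] prove that sufficiently long sums of uniformly non-flat sets have interior points. Banakh, Jabłońska and Jabłoński [2] prove this for sums of $m$ suitably non-flat continua, and the topological step in Lemma 4 is in their spirit. These results assume structure at all scales, or connectedness, and they concern addition. Theorem 1 starts from an arbitrary infinite compact set and obtains the structure from its closure under non-linear operations.

Strong sets are a standard tool in the theory of exponential fields and go back to Hrushovski; see [14]. Transcendence and linear independence have been used to separate the codes of graph neural networks by Khalife and Basu [13] and by Bravo, Kozachinskiy and Rojas [4]. We use them to control Jacobians at all limit points.

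## 9 Conclusions

For the architectures considered here, the passage from a linear to a branching past changes the geometry of the state space. Codes of sequences stay isolated on an open set of weights, whereas codes of trees are dense in a ball for almost all weights. On languages with a neutral element, this reduces an exact analog machine with an arbitrary continuous readout to a single finite tree automaton. Within that range, automata theory describes the folding architecture exactly, and any excess power is confined to a null set of weights.

Three limits remain. First, we have not shown that every language recognized with a margin by a generic network is regular. Comb-shaped trees imitate sequences, so this question contains the corresponding one for recurrent networks. Second, our compactness arguments give no explicit bound on the radius of the ball or on the number of states. Third, higher-order connections and gated cells are not covered. Theorem 1 applies to them whenever conditions (A) and (B) can be verified on a compact invariant set.
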